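# Minimal Sample Sizes for Unbiased Cumulant Estimators When Other Cumulants Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unbiased estimator of an $n$th order cumulant needs $n$ i.i.d. samples if nothing is known about the distribution. We ask how many are needed when some other cumulants are known. All measurable estimators are admitted. We assume that all moments exist and that any finitely many of the known values are attained by a distribution with a density. For a set $S$ of positive integers, let $q(S)$ be the least number of complex numbers, not all zero, whose power sums vanish for all exponents in $S$. If the cumulants of one variable are known for a finite set $K$ of orders, the minimal sample size for $C_n$ is $n/q(K)$ plus an eventually periodic function of $n$. For a single known cumulant we give an exact formula. It need not be monotone: if $C_3$ is known, $C_8$ needs five samples and $C_9$ only three. For any infinite set $J$ of unknown orders, the minimal sample size tends along $J$ to $q(J)\le\infty$. For several variables with vanishing means or covariances we obtain a formula in terms of independent sets of a graph, which is exact when every variable occurs an even number of times.

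**Index Terms**—bias, cumulant, degree of a functional, higher order statistics, k-statistics, power sums.

## I. Introduction

Cumulants of a signal are often estimated on short blocks of $m$ samples and then averaged over many blocks. If the distribution changes between blocks, an unbiased block estimator still recovers the average cumulant. The smallest usable $m$ therefore limits how quickly the distribution may change.

Fisher's k-statistic $k_n$ is unbiased for $C_n$ when $m\ge n$ [1]. By Halmos's theory of the degree of a functional, no smaller $m$ works for all distributions [2]. Prior knowledge can lower this number. For an average-free variable, two samples suffice for $C_4$ [3]. Schefczik and Hägele [4] collected such *reduced estimators* up to fourth order, for vanishing means and vanishing covariances. Several of them are defined for fewer samples than the full estimators.

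This raises the question treated here: *given a set of known cumulants, what is the smallest sample from which another cumulant can be estimated without bias?*

A known mean is a linear condition on the distribution and defines a convex family. Unbiased estimation in convex families was studied by Bickel and Lehmann [5], and under linear moment conditions by Hoeffding [6] and N. I. Fisher [7]. A known variance, covariance, or third cumulant is a nonlinear condition when the means are unknown. We are not aware of earlier general results on the minimal sample size in this case.

Two of our tools have clear predecessors. Lower bounds through polynomial degrees go back to [2] and were also used in property elicitation [8]. Combining samples with complex weights is an idea of Good [9]. Our answers depend on the number

$$q(S)=\min\Big\{q:\ \text{there is }0\ne\xi\in\mathbb C^q\text{ with }p_j(\xi)=0\text{ for all }j\in S\Big\},\tag{1}$$

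where $p_j(\xi)=\sum_i\xi_i^j$, and $q(S)=\infty$ if there is no such $\xi$. Common zeros of power sums have been investigated in commutative algebra [10], [11].

Section II turns the question into algebra. Section III treats vanishing means and covariances at every order. Sections IV, V, and VI treat finitely many, one, and infinitely many known cumulants. Explicit estimators follow in Section VII, and two longer arguments are placed in the appendices. Table I lists the results.

**TABLE I. Minimal sample size $d$ at order $n$, under the assumptions of Section II**

| Known cumulants | Result | Eq. |
|---|---|---|
| vanishing means and covariances; all multiplicities even | $d=(n+w)/2$, with $w$ a weighted independence number | (5) |
| one variable, finite set $K$ of orders | $d=n/q(K)+{}$an eventually periodic term | (7), (8) |
| one variable, one order | exact formula | (9) |
| one variable, orders in $K$, complement $J$ infinite | $\limsup d/n=1/q(K)$ and $\lim d=q(J)$ along $J$ | (11) |

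## II. Cumulants and Minimal Sample Size

Let $\vec x=(x_1,\dots,x_D)$ be a real random vector with finite moments of all orders. We write $\langle\cdots\rangle$ for an expected value and $\overline{\cdots}$ for a sample mean. For a multi-index $\alpha$, let $C_\alpha$ be the cumulant of order $|\alpha|$ in which $x_i$ occurs $\alpha_i$ times. As formal power series,

$$M(t)=1+\sum_{\beta\ne0}a_\beta t^\beta,\qquad \ln M(t)=\sum_{\beta\neq0} b_\beta t^\beta,\tag{2}$$

where $a_\beta=\langle x^\beta\rangle/\beta!$ and $b_\beta=C_\beta/\beta!$.

Suppose that $C_\beta$ is known for $\beta$ in a finite set $K$. The *model* consists of all distributions with finite moments that have these values. **We assume throughout that the model contains a distribution with a density.** This excludes degenerate knowledge such as a zero variance.

For $\alpha\notin K$, let $d_K(\alpha)$ be the least $m$ for which a measurable function $c$ of $m$ i.i.d. samples is integrable with $\langle c\rangle=C_\alpha$ throughout the model. The estimator may depend on the known values.

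It is convenient to replace $M(t)$ by $M(t)\exp(-\sum_{\beta\in K}b_\beta^0t^\beta)$, where $b^0_\beta$ are the known values. This is an invertible affine change of the $a_\beta$, so each new $a_\beta$ is still the expected value of a polynomial in one sample. The known $b_\beta$ become zero and the others are unchanged. With this normalization, let

$$A=\mathbb C[a_\beta:\beta\ne0]\,/\,(b_\beta:\beta\in K).\tag{3}$$

The ring $A$ is a polynomial ring in the unknown $b_\beta$. We call a polynomial in the $a_\beta$ that equals $b_\alpha$ in $A$ a *representative* of $b_\alpha$. Then

$$d_K(\alpha)=\text{the least degree of a representative of }b_\alpha.\tag{4}$$

For one direction, estimate each product of at most $m$ factors $a_\beta$ by using a different sample for each factor, and take the real part of the result. The converse, for arbitrary measurable estimators, is proved in Appendix A. In particular, $d_K$ depends only on which cumulants are known, and not on their values.

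Appendix A also shows that more blocks cannot compensate for blocks that are too short. If $m<d_K(\alpha)$, there are two finite mixtures over the model that give the same distribution to a block of $m$ samples but have different averages of $C_\alpha$.

Two observations are used repeatedly. First, give $a_\beta$ the *weight* $|\beta|$. Each $b_\beta$ is homogeneous of weight $|\beta|$, so a representative of $b_\alpha$ may be taken homogeneous of weight $|\alpha|$.

Second, call a complex power series with constant term one a *test series* if its logarithm has zero coefficients at all $\beta\in K$. Every identity in $A$ holds for the coefficients of a test series, whether or not the series comes from a distribution.

## III. Sample Sizes for Average-Free and Uncorrelated Variables

Suppose that $\langle x_i\rangle=0$ is known for $i\in Z$, and that $C_2(x_i,x_j)=0$ is known for the edges $\{i,j\}$ of a simple graph $G$. Call a set $I$ of indices *free* if it avoids $Z$ and contains no edge. Put

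$$w(\alpha)=\max_{I\text{ free}}\ \sum_{i\in I}\alpha_i .$$

We show for $|\alpha|\ge3$ that

$$d_K(\alpha)=\frac{|\alpha|+w(\alpha)}2\qquad\text{if all }\alpha_i\text{ are even},\tag{5}$$

and that in all cases

$$\frac{|\alpha|+w(\alpha)}2-\frac D2-1\ \le\ d_K(\alpha)\ \le\ \frac{|\alpha|+w(\alpha)}2.\tag{6}$$

*Upper bound.* Write $a_i$ and $a_{ij}$ for the coefficients of $t_i$ and $t_it_j$. The relations in $A$ are $a_i=0$ for $i\in Z$ and $a_ia_j=a_{ij}$ for the edges. Apply them from left to right to each monomial of $b_\alpha$ for as long as possible. In a surviving monomial, the indices of the first order factors form a free set. There are thus $v\le w(\alpha)$ such factors. All other factors have weight at least two, so the degree is at most $v+(|\alpha|-v)/2$.

*Lower bound.* Let the free set $I$ attain $w(\alpha)$, and put

$$g(t)=\sum_{i\in I}t_i+\sum_{i\notin I}t_i^2,\qquad l(\beta)=\sum_{i\in I}\beta_i+\frac12\sum_{i\notin I}\beta_i .$$

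Then $l(\alpha)=(|\alpha|+w(\alpha))/2$, and $1+sg(t)$ is a test series for every $s$. Its coefficients are affine in $s$, so a representative of degree $m$ evaluates to a polynomial of degree at most $m$ in $s$. If $\alpha_i$ is even for all $i\notin I$, expanding the logarithm shows that $b_\alpha$ is a nonzero multiple of $s^{l(\alpha)}$. This proves (5).

Otherwise let $\gamma$ be the indicator vector of the indices $i\notin I$ with odd $\alpha_i$. Enlarge $\gamma\le\alpha$ until $|\gamma|\ge3$, each time adding one to a coordinate in $I$ or two to a coordinate outside $I$. At most two steps are needed, so $l(\gamma)\le D/2+2$. Now $1+s(g+t^\gamma)$ is a test series. Since $g+t^\gamma$ has nonnegative coefficients, $b_\alpha$ contains $s^{1+l(\alpha-\gamma)}$ with a nonzero coefficient. This proves (6).

For $Z=\emptyset$ and $D\ge2$, the cumulant $C_{2D}(x_1,x_1,\dots,x_D,x_D)$ therefore needs exactly $D+\iota(G)$ samples, where $\iota(G)$ is the independence number. Computing $\iota(G)$ is NP-hard [12], so computing the minimal sample size is NP-hard as well.

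## IV. Sample Sizes for Finitely Many Known Cumulants

Let $K$ be any nonempty finite set, and let $k$ be the largest order in it. For $n>k$, let $d_K(n)$ be the maximum of $d_K(\alpha)$ over $|\alpha|=n$. This is the sample size needed for all cumulants of order $n$.

Let $q$ be the least degree of a nonconstant *polynomial* test series. It is finite because $1+t_1^{k+1}$ is a test series. For $D=1$, the polynomial $\prod_i(1+\xi_it)$ has $b_j=(-1)^{j-1}p_j(\xi)/j$, so $q$ equals the number $q(K)$ of (1).

We show that there is an integer $N\ge0$, independent of $n$, such that

$$\frac{n-k}{q}\ \le\ d_K(n)\ \le\ \frac{n+(q-1)N}{q}\qquad(n>k).\tag{7}$$

For $D=1$ one may take $N=(q-1)(k-1)$. Appendix B strengthens (7) to

$$d_K(n)-n/q\quad\text{is periodic in }n\text{ for all sufficiently large }n.\tag{8}$$

*Upper bound.* Call $a_\beta$ *low* if $|\beta|<q$ and *high* otherwise. For $q=1$ the bound is trivial with $N=0$, so let $q\ge2$. Let $\tilde b_\beta$ be $b_\beta$ with all high variables set to zero. By the minimality of $q$, the polynomials $\tilde b_\beta$, $\beta\in K$, have only the origin as a common zero.

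By the Nullstellensatz there is an $N$ such that every monomial $\mu$ in the low variables of weight greater than $N$ has the form $\sum_{\beta\in K}g_\beta\tilde b_\beta$. We may take every term homogeneous of the weight of $\mu$. In $A$ this gives

$$\mu=\sum_{\beta\in K}g_\beta\,(\tilde b_\beta-b_\beta).$$

Each monomial on the right has the same weight as $\mu$ and contains a high variable. The substitution therefore lowers the total weight of the low factors.

Repeating it, we write any monomial of weight $n$ as a combination of monomials whose low factors have total weight $v\le N$. Their degree is at most $v+(n-v)/q$, as required.

For $D=1$, identify the low variables with the elementary symmetric polynomials in $\xi_1,\dots,\xi_{q-1}$. The forms $\xi_i^{k-j}p_j$, $j\in K$, have degree $k$ and no nontrivial common zero. Hence $q-1$ generic linear combinations of them form a regular sequence. The quotient by this sequence has Hilbert series $(1+z+\dots+z^{k-1})^{q-1}$. Every form of degree above $(q-1)(k-1)$ thus lies in the ideal of the $p_j$, $j\in K$. For a symmetric form, averaging over permutations makes the multipliers symmetric. This gives the stated $N$.

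*Lower bound.* For $k<n<k+q$ it suffices that $d_K(n)\ge1$. Let $n\ge k+q$, and let $f$ be a polynomial test series of degree $q$. The terms of order $n$ in $\ln f$ may all vanish, so we perturb $f$.

Write $1/f=\sum_{i\ge0}h_i(t)$ with $h_i$ homogeneous of degree $i$. If $q$ consecutive $h_i$ vanished, the identity $f\cdot(1/f)=1$ would force all later ones to vanish. This is impossible because $1/f$ is not a polynomial. So $h_{n-j}\ne0$ for some $j$ with $k<j\le k+q$.

Since $j>k$, the series $f(st)+\varepsilon t_1^j$ is a test series for all $s$ and $\varepsilon$. The part of order $n$ in $t$ of

$$\frac{\partial}{\partial\varepsilon}\ln\big(f(st)+\varepsilon t_1^j\big)\Big|_{\varepsilon=0}=\frac{t_1^j}{f(st)}$$

is $s^{n-j}t_1^jh_{n-j}(t)$. Hence for some $\alpha$ of order $n$, the derivative of $b_\alpha$ has degree $n-j$ in $s$.

At $\varepsilon=0$ every $a_\beta$ has degree at most $q$ in $s$, and its $\varepsilon$-derivative is constant. The derivative of a representative of degree $m$ thus has degree at most $q(m-1)$ in $s$. We obtain $q(m-1)\ge n-k-q$, which completes the proof of (7).

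For one variable, $2\le q(K)\le|K|+1$, because $|K|$ homogeneous equations in $|K|+1$ unknowns have a nontrivial solution. Two facts from [10] make the saving explicit.

- We have $q(K)=2$ exactly when all orders in $K$ contain the same power of two [10, Lemma 2.4]. Thus any single known cumulant asymptotically halves the sample size. Knowing $C_2$ and $C_4$ gives $n/3+O(1)$, whereas knowing $C_2$ and $C_6$ gives only $n/2+O(1)$.
- We have $q(K)=|K|+1$ when $K$ consists of consecutive integers [10, Proposition 2.9]. For large $n$, any $s$ consecutive known cumulants therefore save the same factor as the first $s$.

## V. Exact Sample Size for One Known Cumulant

Let $D=1$ and $K=\{r\}$. For $n>r$ write $n=\ell r+\rho$ with $0\le\rho<r$. We show that

$$d_{\{r\}}(n)=\begin{cases} r\lfloor \ell/2\rfloor, & \rho=0,\\[2pt] r\ell/2+\rho, & \rho>0,\ \ell\text{ even},\\[2pt] r(\ell+1)/2, & \rho>0,\ \ell\text{ odd}.\end{cases}\tag{9}$$

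Table II gives the first values. By (9), both bounds in (7) are attained for infinitely many $n$.

**TABLE II. Minimal sample size for $C_n$ with one known cumulant**

| Known | $n=4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $C_1$ | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | 6 |
| $C_2$ | 2 | 3 | 2 | 4 | 4 | 5 | 4 | 6 | 6 |
| $C_3$ | 3 | 3 | 3 | 4 | 5 | 3 | 6 | 6 | 6 |
| $C_4$ | – | 4 | 4 | 4 | 4 | 5 | 6 | 7 | 4 |

*Upper bound.* Identify $a_1,\dots,a_n$ with the elementary symmetric polynomials in $\xi_1,\dots,\xi_n$, so that $b_j=\pm p_j/j$. A symmetric polynomial of degree at most $m$ in $\xi_1$ has degree at most $m$ in the $a_j$. Indeed, the classical algorithm removes a leading monomial $\xi^\lambda$ with a product of $\lambda_1$ elementary symmetric polynomials. It therefore suffices to reduce the $\xi_1$-degree of $p_n$ modulo $p_r$.

Put

$$E(z)=\prod_i(1-z\xi_i^r),\qquad \tilde E(z)=E(z)+p_rz=1+O(z^2).$$

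The coefficients of $\tilde E$ have $\xi_1$-degree at most $r$. Since the linear term is absent, the coefficient of $z^j$ in $1/\tilde E$ or in $\ln\tilde E$ has $\xi_1$-degree at most $r\lfloor j/2\rfloor$.

For $\rho=0$ we have $p_n=-\ell\,[z^\ell]\ln E\equiv-\ell\,[z^\ell]\ln\tilde E$ modulo $p_r$, where $[z^\ell]$ extracts a coefficient. This gives the first upper bound in (9).

For $\rho>0$ put $H(z)=\sum_i\xi_i^\rho\prod_{j\ne i}(1-z\xi_j^r)$. Then

$$p_n=[z^\ell]\frac{H(z)}{E(z)}\equiv[z^\ell]\frac{H(z)}{\tilde E(z)}\pmod{p_r}.\tag{10}$$

The constant term of $H$ has $\xi_1$-degree $\rho$, and its other coefficients have $\xi_1$-degree at most $r$. The right side of (10) thus has $\xi_1$-degree at most

$$\max\big\{\rho+r\lfloor\ell/2\rfloor,\ \ r+r\lfloor(\ell-1)/2\rfloor\big\},$$

which is the value in (9).

*Lower bound.* If $n$ is an odd multiple of $r$, the claimed value is $(n-r)/2$. The bound then follows from (7) with $q=2$ and $k=r$.

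Otherwise let $\delta<r$ be the distance from $n$ to the nearest multiple of $2r$. The claimed value is then $(n+\delta)/2$. Use the test series $(1+t)(1+ut)$ with $u^r=-1$. One of the numbers $(n\pm\delta)/2$ is a multiple of $r$. Hence

$$\pm nb_n=1+u^n=\pm\big(u^{(n-\delta)/2}+u^{(n+\delta)/2}\big),$$

with signs that do not depend on the root $u$.

A homogeneous representative of degree $m$ evaluates to a combination of terms $(1+u)^iu^j$ with $i+2j=n$ and $i+j\le m$. All its exponents of $u$ lie in $[n-m,m]$. If $m<(n+\delta)/2$, this range contains neither of the exponents $(n\pm\delta)/2$.

Subtract the two expressions for $b_n$ and divide by $u^{(n-\delta)/2}$. The result is a nonzero polynomial of degree $\delta<r$ that vanishes at all $r$ roots of $u^r=-1$. This contradiction proves (9).

## VI. Sample Sizes for Infinitely Many Known Cumulants

Let $D=1$, and split the positive integers into any set $K$ of known orders and an infinite set $J$ of unknown orders. For $n\in J$, define $d_K(n)$ using the known cumulants of order below $n$. By homogeneity, adding finitely many of higher order would change nothing. The assumption of Section II is required for each finite part of $K$. It holds, for example, if the known values are those of a Gaussian.

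With $1/\infty=0$, the same function $q$ governs both sets:

$$\limsup_{n\in J}\frac{d_K(n)}{n}=\frac1{q(K)},\qquad\quad \lim_{n\in J}d_K(n)=q(J).\tag{11}$$

*The first identity.* Let $Q\le q(K)$ be a positive integer. By Hilbert's basis theorem, some finite $K_0\subset K$ has $q(K_0)\ge Q$. Then (7), or the trivial bound if $Q=1$, gives $d_K(n)\le n/Q+O(1)$.

Conversely, let $q(K)$ be finite, let $\xi$ attain it, and put $f(t)=\prod_i(1+\xi_it)$. For the test series $f(st)$ we have $b_n=\pm s^np_n(\xi)/n$, while each $a_j$ has degree at most $q(K)$ in $s$. Thus $d_K(n)\ge n/q(K)$ whenever $p_n(\xi)\neq0$. Such $n$ lie in $J$. There are infinitely many of them because $f'/f$ is not a polynomial.

*The second identity, upper bound.* Suppose that $0\ne\xi\in\mathbb C^m$ satisfies $p_j(\xi)=0$ for all unknown orders $j<n$. After reordering and scaling, $\xi_1=1$. In $A$ we have

$$\prod_{i=1}^mM(\xi_it)=\exp\sum_jb_j\,p_j(\xi)\,t^j,\tag{12}$$

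and for this $\xi$ the right side is $1+O(t^n)$. Consequently

$$nb_n=[t^{n-1}]\frac{M'(t)}{M(t)}=[t^{n-1}]\,M'(t)\prod_{i=2}^mM(\xi_it).\tag{13}$$

This representative has degree at most $m$. Hence $d_K(n)\le q(J)$ for every $n\in J$.

*The second identity, lower bound.* Suppose that $d_K(n)\le m$. With $a_0=1$, write a representative as $\sum_{|\nu|=n}g_\nu a_{\nu_1}\cdots a_{\nu_m}$. Treat $\xi_1,\dots,\xi_m$ as indeterminates, and define a linear functional on forms of degree $n$ by $\Lambda(\xi^\nu)=g_\nu$. Applying $\Lambda$ to the coefficient of $t^n$ in (12) gives $b_n$.

The unknown $b_j$ are algebraically independent in $A$. Therefore $\Lambda(p_n)=1$, while $\Lambda$ vanishes on every product of degree $n$ of the $p_j$ with $j\in J$ and $j<n$. So in $m$ variables, $p_n$ is not a polynomial in these $p_j$.

Now fix $m<q(J)$. There is a finite $J_0\subset J$ whose power sums have no nontrivial common zero in $\mathbb C^m$. They are homogeneous, so $\mathbb C[\xi]$ is a finitely generated module over the Noetherian ring $R=\mathbb C[p_j:j\in J_0]$. The ascending chain of submodules $R[p_j:j\in J,\ j\le n]$ therefore stabilizes. For all large $n\in J$, the power sum $p_n$ is thus a polynomial in the earlier ones, and so $d_K(n)>m$. This proves (11).

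It remains to decide when $q$ is finite. The Skolem–Mahler–Lech theorem [13] states that the zero set of a linear recurrence sequence over a field of characteristic zero is eventually periodic. It implies

$$q(S)<\infty\iff\text{some integer }r\ge1\text{ has no multiple in }S.\tag{14}$$

If such an $r$ exists, take the $r$th roots of unity in (1). Conversely, let $\xi$ be as in (1), and let $T$ be an eventual period of the zero set of $p_n(\xi)$. As above, $p_{jT}(\xi)=\sum_i(\xi_i^T)^j$ is nonzero for infinitely many $j$. By periodicity it is nonzero for all large $j$, so a large multiple of $T$ serves as $r$.

Equations (11) and (14) leave exactly three cases.

1. If all multiples of some $r$ are known orders, $d_K(n)$ is eventually constant on $J$.
2. If all multiples of some $r$ are unknown orders, $\limsup d_K(n)/n>0$.
3. Otherwise $d_K(n)$ tends to infinity but is $o(n)$.

## VII. Examples of Estimators for Small Samples

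In this section $x_1,x_2,x_3$ are independent samples of one variable, and $\zeta=e^{2\pi i/3}$. No means are assumed known.

*Uncorrelated variables.* Let $C_2(x,y)=0$. Counting coincident sample indices gives

$$\big\langle\overline{xyz}-\overline{xz}\,\overline y-\overline{yz}\,\overline x+\overline x\,\overline y\,\overline z\big\rangle=\frac{(m-1)^2}{m^2}\,C_3(x,y,z).\tag{15}$$

This combination appears in [4] as $c_3^{\rm(i)}$, with the prefactor $m/(m-2)$. By (15) the unbiased prefactor is $m^2/(m-1)^2$, and two samples suffice. One sample does not, because the test series $1+s(t_1t_3+t_2)$ has $b_{(1,1,1)}=-s^2$.

*Known variance $\sigma^2$.* The difference $y=x_1-x_2$ has variance $2\sigma^2$, vanishing odd cumulants, and sixth cumulant $2C_6$. Hence

$$c_6=\tfrac12\big(y^6-30\sigma^2y^4+180\sigma^4y^2-120\sigma^6\big)\tag{16}$$

is unbiased for $C_6$. By (9), no two-sample estimator exists for $C_5$.

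Short blocks cost precision. For Gaussian data, (16) has the scaled variance $mV(c_6)=23040\,\sigma^{12}$, whereas $mV(k_6)$ tends to $720\,\sigma^{12}$ for large $m$.

*Vanishing third cumulant.* As in Good's construction [9], the $j$th cumulant of $x_1+\zeta x_2+\zeta^2x_3$ is $3C_j$ if $3$ divides $j$, and zero otherwise. For $C_3=0$ it follows that

$$c_9=\tfrac13\,\mathrm{Re}\,(x_1+\zeta x_2+\zeta^2x_3)^9\tag{17}$$

is unbiased for $C_9$. By (9), three samples are minimal.

*Gaussian cumulants below order $n$.* If $C_3=\dots=C_{n-1}=0$, then (13) with $\xi=(1,\zeta,\zeta^2)$ shows that

$$c_n=\mathrm{Re}\big[x_1(x_1+\zeta x_2+\zeta^2x_3)^{n-1}\big]\tag{18}$$

is unbiased for $C_n$, however large $n$ is.

## VIII. Conclusion

Under the assumptions of Section II, the sample size needed for an unbiased estimator of a univariate cumulant is governed by common zeros of power sums. The known orders fix its growth rate, and the unknown orders fix its limit. We obtained exact values for one known cumulant. We also obtained them for vanishing means and covariances when every variable occurs an even number of times. For a general finite set of known cumulants, the bounded correction in (7) is eventually periodic, although the proof does not give its period. These results concern existence, and we have not optimized the variances of the estimators.

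## Appendix A. Reduction to Polynomial Estimators

We complete the proof of (4). Let $P_0$ be a member of the model with a density. Let $L$ be at least $|\alpha|$ and at least every order in $K$. Choose a bounded box $B$ with $P_0(B)>0$.

The monomials of degree at most $L$ are linearly independent in $L^2(B,P_0)$. Their dual basis, extended by zero outside $B$, consists of bounded functions $\phi_\beta$ with $\int\phi_\beta\,x^\gamma\,dP_0=\delta_{\beta\gamma}$ for $|\beta|,|\gamma|\le L$. For small real $\theta$,

$$P_\theta=\Big(1+\sum_{1\le|\beta|\le L}\theta_\beta\phi_\beta\Big)P_0$$

is a probability distribution. Its moments of orders $1$ to $L$ are those of $P_0$ shifted by $\theta$.

Let $c$ be unbiased and use $m$ samples. It is integrable under $P_0^{\otimes m}$, and the $\phi_\beta$ are bounded. Expanding $P_\theta^{\otimes m}$ shows that $\langle c\rangle$ is a polynomial $g$ of degree at most $m$ in $\theta$, and hence in the $a_\beta$.

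The $b_\beta$ with $|\beta|\le L$ form a second polynomial coordinate system. In these coordinates, the $P_\theta$ that belong to the model fill a nonempty open subset $U$ of the real subspace $\{b_\beta=0:\beta\in K\}$. The polynomial $g-C_\alpha$ vanishes on $U$, and therefore on the whole subspace. It thus lies in the ideal in (3), so $g/\alpha!$ is a representative of $b_\alpha$. This proves (4).

Now let $m<d_K(\alpha)$. By the same argument, $C_\alpha$ restricted to $U$ is not in the finite-dimensional space $W$ of restrictions of polynomials of degree at most $m$ in $\theta$. Point evaluations span the dual of $W+\mathbb RC_\alpha$. Hence some finitely supported signed measure on $U$ annihilates $W$ but not $C_\alpha$.

Since $1\in W$, its positive and negative parts have equal mass. After normalization they give the same mixture of the $P_\theta^{\otimes m}$ and different averages of $C_\alpha$. A related mixture argument is used in [8].

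## Appendix B. Eventual Periodicity

We prove (8) for every $D$. Put $e(n)=q\,d_K(n)-n$ and $e_1=(q-1)N$. By (7), $e(n)$ is an integer in $[-k,e_1]$. It suffices to show, for each integer $e$ in this interval, that $\{n:e(n)\le e\}$ is eventually periodic.

*Step 1: a membership problem.* Define the *excess* of a monomial $a_{\beta_1}\cdots a_{\beta_l}$ as $\sum_i(q-|\beta_i|)$. Let $F_e\subset A$ be the span of the monomials of excess at most $e$. Then $F_eF_{e'}\subset F_{e+e'}$, and the reduction in Section IV shows that $A=F_{e_1}$.

Let $B_n=\sum_{|\alpha|=n}b_\alpha t^\alpha$. By (4) and homogeneity,

$$e(n)\le e\iff B_n\in F_e[t].$$

*Step 2: finitely many variables.* Put $L=q+e_1+k$. For $|\beta|>L$ we have $a_\beta A\subset F_{q-|\beta|+e_1}\subset F_e$. Setting these $a_\beta$ to zero therefore does not affect membership in $F_e$. Denote the images in this quotient by primes.

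By Gordan's lemma, the pairs $(\mu,h)$ form a finitely generated monoid, where $h\ge0$ is an integer and $\mu$ is a monomial in the remaining variables of excess at most $he_1$. The generators with $h=0$ generate $F_0'$ as a $\mathbb C$-algebra. Those with $h=1$ generate $A'=F'_{e_1}$ as a module over $F_0'$. Hence $R=F_0'[t]$ is a finitely generated $\mathbb C$-algebra, and $A'[t]$ is a finitely generated $R$-module.

*Step 3: a recurrence.* Let $M_j$ be the part of $M(t)$ of degree $j$. Applying $\sum_it_i\,\partial/\partial t_i$ to $\ln M$ gives, in $A'[t]$,

$$nB_n+\sum_{j=1}^{L}M_j\,(n-j)B_{n-j}=0\qquad(n>L).$$

The vector of $L$ consecutive terms $nB_n$ thus evolves under a fixed endomorphism of the finitely generated $R$-module $A'[t]^L$. By the Cayley–Hamilton theorem, $nB_n$ satisfies a monic linear recurrence with coefficients in $R$. So does its class $y_n$ in the $R$-module $Y=A'[t]/F_e'[t]$. By Steps 1 and 2, $y_n=0$ exactly when $e(n)\le e$.

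*Step 4: zeros of the recurrence.* We use the extension of the Skolem–Mahler–Lech theorem to modules (compare [14]) and include its proof for this case. We may assume $Y\ne0$. A primary decomposition of zero embeds $Y$ into a finite direct sum of modules $Y_i$, each of finite length over a localization $R_{\mathfrak p_i}$.

Lifts of a transcendence basis of $R/\mathfrak p_i$ over $\mathbb C$ generate a subfield $\mathbb F_i$ of $R_{\mathfrak p_i}$. The residue field is finite over $\mathbb F_i$, so $Y_i$ is a finite-dimensional vector space over $\mathbb F_i$. The coefficients of the recurrence act on it linearly.

Each coordinate of the image of $y_n$ is therefore a linear recurrence sequence over a field of characteristic zero. By [13], its zero set is eventually periodic. The set $\{n:y_n=0\}$ is a finite intersection of such sets, which proves (8).

## References

[1] R. A. Fisher, "Moments and product moments of sampling distributions," *Proc. London Math. Soc.*, vol. s2-30, pp. 199–238, 1930.

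[2] P. R. Halmos, "The theory of unbiased estimation," *Ann. Math. Statist.*, vol. 17, pp. 34–43, 1946.

[3] I. V. Blagouchine and E. Moreau, "Unbiased adaptive estimations of the fourth-order cumulant for real random zero-mean signal," *IEEE Trans. Signal Process.*, vol. 57, pp. 3330–3346, 2009.

[4] F. Schefczik and D. Hägele, "Ready-to-use unbiased estimators for multivariate cumulants including one that outperforms $\overline{x^3}$," arXiv:1904.12154, 2019.

[5] P. J. Bickel and E. L. Lehmann, "Unbiased estimation in convex families," *Ann. Math. Statist.*, vol. 40, pp. 1523–1535, 1969.

[6] W. Hoeffding, "Some incomplete and boundedly complete families of distributions," *Ann. Statist.*, vol. 5, pp. 278–291, 1977.

[7] N. I. Fisher, "Unbiased estimation for some non-parametric families of distributions," *Ann. Statist.*, vol. 10, pp. 603–615, 1982.

[8] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner, "Multi-observation elicitation," in *Proc. COLT*, 2017, arXiv:1706.01394.

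[9] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, vol. 78, pp. 333–337, 1975.

[10] A. Conca, C. Krattenthaler, and J. Watanabe, "Regular sequences of symmetric polynomials," *Rend. Semin. Mat. Univ. Padova*, vol. 121, pp. 179–199, 2009, arXiv:0801.2662.

[11] A. Conca, A. K. Singh, and K. Soundararajan, "Ideals generated by power sums," arXiv:2409.18906, 2024.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York: Plenum, 1972, pp. 85–103.

[13] C. Lech, "A note on recurring series," *Ark. Mat.*, vol. 2, pp. 417–421, 1953.

[14] H. Derksen, "A Skolem–Mahler–Lech theorem in positive characteristic and finite automata," *Invent. Math.*, vol. 168, pp. 175–224, 2007.
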